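\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{times,amsmath,amssymb,amsthm,mathtools,cite}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\col}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\allowdisplaybreaks

\title{\LARGE\bf On the Uniform Exponential Convergence of Overparameterized LQR Policy Optimization with a Fixed Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
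Wafi, de Oliveira and Sontag showed that a two-layer linear network makes the gradient flow of the scalar continuous-time linear quadratic regulator (LQR) converge at an exponential rate that does not depend on the initial cost. We carry this result from the flow to a discrete algorithm, and from scalar to multivariable plants. For every fully actuated plant, an iteration with a fixed step size and one policy gradient per step converges at a uniform linear rate on sets of unbounded cost. It keeps a uniform robustness margin and tolerates small gradient errors. For wide networks these sets exhaust almost all stabilizing initializations. The number of iterations is logarithmic in the initial cost, while the standard formulation with bounded steps needs a number at least linear in it. The class of plants is sharp: for every controllable underactuated plant there is a covariance of the initial state for which every small fixed step can destroy stability. For single-input plants, a suitable covariance restores uniform convergence along any given high-gain direction.
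\end{abstract}

\section{Introduction}

Policy optimization tunes a feedback law by descending the gradient of a closed-loop cost, and the linear quadratic regulator (LQR) is the usual benchmark for its theory \cite{fazel,bu,fatkhullin,mohammadi}. The LQR cost is not convex, so convergence proofs rely on a Polyak--\L{}ojasiewicz inequality (P\L{}I), which bounds the optimality gap by the squared norm of the gradient.

For continuous-time plants this inequality holds on each sublevel set. On the whole domain a saturated version holds \cite{cui24}, but the global version (gP\L{}I) fails \cite{remarks}, because the gradient stays bounded along high-gain directions while the cost grows. Accordingly, the guarantees for gradient descent in \cite{bu,fatkhullin,mohammadi,cui25} use step sizes or rates that depend on the cost level.

Wafi, de Oliveira and Sontag \cite{wafi} observed that this depends on how the gain is parameterized. They wrote it as a product of two matrices, that is, as a linear feedforward neural network (LFFNN), following \cite{automatica}. For a scalar plant, their main theorem gives an invariant set of unbounded cost and a gP\L{}I on it. They supported the multivariable case by simulation. Later work treats ReLU policies for scalar plants \cite{relu}, and shows that a problem-dependent change of coordinates makes the LQR cost quadratic \cite{sontag26}.

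The rate of a flow does not count gradient evaluations. For a scalar plant the overparameterized flow is a time rescaling of the standard one, so its advantage could disappear if a high initial cost forced a small step. General results on two-layer networks do not settle this point. Imbalance between the layers gives exponential rates for the flow \cite{min}, and Zhang and Peyr\'e \cite{zhang} prove linear convergence of gradient descent. Their loss, however, must be globally smooth and satisfy a gP\L{}I, both of which fail for the LQR, and their step size decreases with the initial gap.

In this paper we determine for which plants the conclusion of \cite{wafi} holds with a \emph{fixed} step. The main difficulty is invariance. One must show that the iterates stay robustly stabilizing while the singular values of the gain spread over many scales, and the decrease of the cost says little about the smaller ones. Preservation of robustness by policy updates was studied in \cite{zhb} for a mixed $\mathcal H_2/\mathcal H_\infty$ objective. Here the objective is the ordinary LQR cost.

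Section~\ref{sec:frame} introduces the definitions and treats the scalar plant with explicit constants. Section~\ref{sec:main} states the main theorem, its converse, and a positive result for single-input plants. Section~\ref{sec:ex} works through two examples, and Section~\ref{sec:concl} lists what remains open. The proofs are in the appendix.

\section{Theoretical Framework}\label{sec:frame}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the spectral norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius product and norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $|K|:=(K^\top K)^{1/2}$.

Consider $\dot x=Ax+Bu$, with $(A,B)$ stabilizable and $B\in\R^{n\times m}$ of rank $m$. The plant is \emph{fully actuated} if $m=n$. Fix weights $Q,R\succ0$ and a covariance $\Sigma\succ0$ of the initial state. If $A_K:=A-BK$ is Hurwitz, the cost of $u=-Kx$ is $J(K):=\tr(P\Sigma)$, where
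\begin{align*}
A_K^\top P+PA_K+Q+K^\top RK&=0,\\
A_KY+YA_K^\top+\Sigma&=0 .
\end{align*}
Let $K^*$ be the optimal gain, which does not depend on $\Sigma$, and let $\theta(K):=J(K)-J(K^*)$.

\begin{lemma}[Section 3.4 of \cite{bu}]\label{lem:known}
The cost $J$ is analytic on the stabilizing gains, with gradient $G:=\nabla J(K)=2(RK-B^\top P)Y$. Each sublevel set is compact, and on it $\theta\le C\|G\|_F^2$ for a constant $C$ that depends on the level.
\end{lemma}

The next definition is the fixed-step counterpart of the global exponential cost stability used in \cite{wafi}. We write $\theta_i$ for the gap after $i$ steps, and a superscript $+$ for the next iterate.

\begin{definition}[uniform exponential cost stability (UECS)]
An iteration with step size $\eta$ is \emph{UECS} on a set $\mathcal S$ if there are $\eta_0,\mu>0$ such that, for all $\eta\in(0,\eta_0]$ and all initial points in $\mathcal S$, every iterate is stabilizing and
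\[
\theta_i\le(1-\eta\mu)^i\,\theta_0,\qquad i\ge0 .
\]
\end{definition}

The case of interest is that in which the cost is unbounded on $\mathcal S$. A gain can be expensive because it is large or because it is barely stabilizing. The following quantity separates the two causes.

\begin{definition}[peak gain]
Let $X(t):=e^{A_Kt}$ and $h(t):=\col{I}{K}X(t)$. For $T\in(0,\infty]$ set
\[
p_T(K):=\int_0^T\|h(t)\|\,dt,\qquad p:=p_\infty .
\]
\end{definition}

The number $p(K)$ bounds the peak-to-peak gain from a disturbance added to $\dot x$ to the pair $(x,u)$. It is finite exactly for stabilizing gains, and continuous on them. Unlike $J$, it stays bounded along $sK^*$ as $s\to\infty$ (Lemma~\ref{lem:high}).

\subsection{Motivating example}

Take the scalar problem of \cite{wafi}: $A=a$, $B=\Sigma=1$, $Q=q$, $R=r$, and $k=k_2k_1$ with $k_1,k_2^\top\in\R^\kappa$. The optimal gain is $k^*=a+\delta>0$, where $\delta:=\sqrt{a^2+q/r}$. Gradient descent reads
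\begin{equation}\label{eq:gd}
k_1^+=k_1-\eta J'(k)k_2^\top,\qquad k_2^+=k_2-\eta J'(k)k_1^\top .
\end{equation}
As in \cite{wafi}, let $d:=\|k_1+k_2^\top\|^2$. The imbalance measure of that paper equals $c:=d\,\|k_1-k_2^\top\|^2$.

\begin{theorem}\label{thm:scalar}
Let $0<\gamma\le4k^*$, $0<\nu\le\delta$ and $\bar c\ge0$, and put $L:=(1+\delta/\nu)\big(2+(\sqrt{\bar c}+2|a|)/\nu\big)$. Then \eqref{eq:gd} is UECS on $\{d\ge\gamma,\ c\le\bar c,\ k-a\ge\nu\}$, with
\[
\eta_0=\min\Big\{\frac{2\nu^2}{r\delta^2},\frac4{3rL}\Big\},\qquad
\mu=\frac r2\,\frac{\gamma}{\gamma+4\max\{-a,0\}} .
\]
This set is invariant for $\eta\le\eta_0$.
\end{theorem}

The set contains all sufficiently large gains. The bounds $\bar c$ and $\nu$ do not appear in the analysis of the flow. They enter here because the Hessian at a minimizer grows like $\sqrt c$, and because $J'$ blows up as $k\downarrow a$. The proof uses the fact that $k$ moves monotonically toward $k^*$, which has no matrix counterpart.

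\section{The Overparameterized LQR Iteration}\label{sec:main}

We now turn to plants of arbitrary dimension.

\begin{problem}\label{prob}
Let $\kappa\ge m$. Minimize $\mathcal L(K_1,K_2):=J(K_2K_1)$ over the set $\KK$ of pairs $K_1\in\R^{\kappa\times n}$, $K_2\in\R^{m\times\kappa}$ for which $K:=K_2K_1$ is stabilizing.
\end{problem}

We identify a pair with the matrix $Z$ below, and for $E\in\R^{m\times n}$ we define $\HH(E)$ by
\[
Z:=\begin{bmatrix}K_1^\top\\K_2\end{bmatrix},\qquad
\HH(E):=\begin{bmatrix}0&E^\top\\E&0\end{bmatrix}.
\]
The gradient flow of $\mathcal L$ is $\dot Z=-\HH(G)Z$. It is well known to conserve the imbalance $\CC:=K_1K_1^\top-K_2^\top K_2$ \cite{arora,min,automatica}. An Euler step can change $\CC$ by an amount of order $\eta^2\|K\|$, which is large at high gain. We therefore backpropagate through the average of the old and new weights:
\begin{equation}\label{eq:step}
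\begin{aligned}
K_1^+&=K_1-\tfrac\eta2\,(K_2+K_2^+)^\top\widehat G,\\
K_2^+&=K_2-\tfrac\eta2\,\widehat G\,(K_1+K_1^+)^\top .
\end{aligned}
\end{equation}
Here $\widehat G$ is the policy gradient at the \emph{current} gain, exact unless an error is specified. For $\eta\|\widehat G\|<2$ the step is
\[
Z^+=\big(I+\tfrac\eta2\HH(\widehat G)\big)^{-1}\big(I-\tfrac\eta2\HH(\widehat G)\big)Z ,
\]
so it takes one policy gradient and one linear solve. This is the classical Cayley discretization \cite{hairer}. It conserves $\CC=Z^\top\diag(I,-I)Z$ for every $\widehat G$, because $\HH(\widehat G)$ anticommutes with $\diag(I,-I)$.

\begin{definition}[admissible factorizations]
For $\gamma\in(0,1]$, call $Z$ \emph{$\gamma$-admissible} if $\|\CC\|\le1/\gamma$ and $\CC$ has either $n$ eigenvalues $\ge\gamma$ or $m$ eigenvalues $\le-\gamma$. Set
\[
\KK_{\gamma,M}:=\{Z\in\KK: Z\text{ is $\gamma$-admissible},\ p(K)\le M\}.
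\]
\end{definition}

Eigenvalue conditions of this kind come from \cite{min}; see also \cite{zhang}.

\begin{remark}\label{rem:size}
Every gain has a $\gamma$-admissible factorization. Split each of its $m$ singular values as $\sigma_j=\alpha_j\beta_j$ with $\alpha_j^2-\beta_j^2=\gamma$, and assign $\alpha_j$ to $K_2$ and $\beta_j$ to $K_1$. Moreover, if $\kappa\ge n+m-1$, the sets $\KK_{\gamma,M}$ exhaust $\KK$ up to a null set. Indeed, $\CC$ has at most $n$ positive and $m$ negative eigenvalues, and its generic rank is $\min\{\kappa,n+m\}$.
\end{remark}

Our first statement holds for every plant.

\begin{proposition}\label{prop:step}
For all $\gamma,M$ there are $\eta_0,\varepsilon_0,\mu,\beta>0$ with the following property. On $\KK_{\gamma,M}$ the gP\L{}I $\|\nabla\mathcal L\|_F^2\ge\mu\theta$ holds. If $Z\in\KK_{\gamma,M}$, $\eta\le\eta_0$ and $\|\widehat G-G\|\le\varepsilon\le\varepsilon_0$, then $K^+$ is stabilizing and
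\[
\theta(K^+)\le(1-\eta\mu)\,\theta(K)+\eta\beta\varepsilon^2 .
\]
\end{proposition}

To iterate this estimate, the peak gain must stay bounded during a number of steps that grows with the initial cost. This is the content of our main theorem.

\begin{theorem}\label{thm:main}
Consider Problem~\ref{prob} for a fully actuated plant, with arbitrary $A$ and $Q,R,\Sigma\succ0$. For all $\gamma,M$ there are $M',\eta_0,\varepsilon_0,\mu,\beta>0$, independent of the width $\kappa$ and of the initial cost, such that the following holds. Run \eqref{eq:step} from any point of $\KK_{\gamma,M}$, with a fixed step $\eta\le\eta_0$ and arbitrary gradient errors $\|\widehat G-G\|\le\varepsilon\le\varepsilon_0$. Then:
\begin{enumerate}
\item every iterate lies in $\KK_{\gamma,M'}$; and
\item $\theta_i\le(1-\eta\mu)^i\,\theta_0+\beta\varepsilon^2/\mu$ for all $i\ge0$.
\end{enumerate}
In particular, \eqref{eq:step} is UECS on $\KK_{\gamma,M}$.
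\end{theorem}

The proof attaches a time scale $T_j$ to each singular value of $Z$, and monitors the part of the cost incurred after time $T_j$. When this part is large compared with $1/T_j$, its own gradient outweighs the influence of all faster scales. This gives $n$ barrier functions, which together bound $p(K)$.

Since the step is fixed, Theorem~\ref{thm:main} bounds the number of gradient evaluations. We compare the two formulations on the initial gains $sK^*$ used in \cite{wafi}.

\begin{corollary}\label{cor:count}
Let the plant be fully actuated, fix $\gamma$, and start at $K=sK^*$ with $s$ large. There are constants $\eta,C>0$, independent of $s$, such that:
\begin{enumerate}
\item from any $\gamma$-admissible factorization, \eqref{eq:step} reaches any gap $\bar\theta\in(0,\theta_0)$ within $\lceil C\log(\theta_0/\bar\theta)\rceil$ steps; and
\item the standard iteration $K^+=K-\eta_i\nabla J(K)$, with any steps $0\le\eta_i\le\bar\eta$, needs at least $\theta_0/(C\bar\eta)$ steps to halve the gap.
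\end{enumerate}
\end{corollary}

One may ask whether full actuation is needed only for the proof. The next result shows that it is needed for the conclusion.

\begin{theorem}\label{thm:converse}
Let $(A,B)$ be controllable with $m<n$, and let $Q,R\succ0$. There are $\Sigma\succ0$ and $M,\eta_1>0$ such that, for every $\gamma$ and every $\eta\in(0,\eta_1]$, iteration \eqref{eq:step} produces a non-stabilizing gain from some point of $\KK_{\gamma,M}$.

Hence, for a controllable plant, \eqref{eq:step} is UECS on every $\KK_{\gamma,M}$ for every $\Sigma$ if and only if the plant is fully actuated.
\end{theorem}

The obstruction lies in the zero dynamics. An orthogonal change of state coordinates does not affect \eqref{eq:step}, so assume $B=\col{0}{B_b}$ with $B_b$ invertible, and partition $A$ accordingly. Let $\DD$ be the open set of \emph{high-gain directions}: the matrices $\bar K=K_b\,[F\ \ I]$ for which both
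\[
-\bar KB\qquad\text{and}\qquad A_0(F):=A_{11}-A_{12}F
\]
are Hurwitz. If $m=n$, the second condition is void. As $s\to\infty$, the slow poles under $s\bar K$ approach the eigenvalues of $A_0(F)$ \cite{kokotovic}. The leading term of the cost, however, does not depend on $A$. Its gradient can therefore push $F$ to the boundary of $\DD$, and a fixed step then crosses that boundary.

The covariance $\Sigma$ can be changed without changing $K^*$. For single-input plants this freedom is enough to avoid the obstruction.

\begin{proposition}\label{prop:single}
Let $m=1$, and let $\bar v$ be a unit vector with $\bar v^\top\in\DD$. On the unit vectors with $v^\top B>0$, define
\[
\psi(v):=\frac{R\,v^\top\Sigma v}{2\,v^\top B}.
\]
Suppose that $\psi(v)\le\psi(\bar v)$ implies $v^\top\in\DD$. Then for every $\gamma$ there is $s_0$ such that \eqref{eq:step} is UECS on the $\gamma$-admissible factorizations of $\{s\bar v^\top:s\ge s_0\}$. For every such plant and $\bar v$, the hypothesis holds with $\Sigma=I+\omega(I-\bar v\bar v^\top)$ and $\omega$ large.
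\end{proposition}

\section{Worked Examples}\label{sec:ex}

We give one example on each side of Theorem~\ref{thm:converse}. Neither relies on simulation.

The first is the open-loop unstable system $\mathcal G_2$ of \cite{wafi}, with $n=5$, $B=I$ and $\kappa=10$. It is fully actuated and $\kappa\ge n+m-1$. Thus Theorem~\ref{thm:main} covers almost every stabilizing initialization, and Corollary~\ref{cor:count} gives an exponential saving in the number of iterations.

The second is the controllable plant
\[
A=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=I,\quad R=1 .
\]
Here $A_0(F)=1-F$, so $\DD$ is given by $K_b>0$ and $F>1$. For $\Sigma=I$, the high-gain limit \eqref{eq:Fdot} of the training dynamics is
\[
\dot F=-\tfrac12(1+F^2)^{3/2}F .
\]
It leaves $\DD$ transversally at $F=1$. The proof of Theorem~\ref{thm:converse} therefore applies even with the identity covariance.

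Now take $\Sigma=\left[\begin{smallmatrix}1&-3\\-3&10\end{smallmatrix}\right]$. Then
\[
\psi=\frac{(F-3)^2+1}{2\sqrt{1+F^2}},
\]
which equals $1/(2\sqrt{10})$ at $F=3$ and is at least $1/2$ for $F\le1$. By Proposition~\ref{prop:single}, one step size and one rate serve all initial gains $s\,[3\ \ 1]$ with $s$ large.

\section{Conclusion and Future Work}\label{sec:concl}

The uniform exponential convergence found in \cite{wafi} for a scalar flow is attained by a fixed-step algorithm for fully actuated plants of any dimension. Among controllable plants, these are the only ones for which this holds for all covariances and on all the sets $\KK_{\gamma,M}$.

Three questions remain open. The constants of Theorem~\ref{thm:main} come partly from a compactness argument and are not explicit. For $n\ge2$ we analyze \eqref{eq:step}, and make no claim about the plain Euler step. Finally, we do not know whether a suitable $\Sigma$ restores uniform convergence when $1<m<n$, a range that contains the system $\mathcal G_1$ of \cite{wafi}.

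\appendix
\section{Proofs}

\subsection*{Proof of Theorem~\ref{thm:scalar}}

Put $\xi:=k-a$ and $w:=\|k_1\|^2+\|k_2\|^2=\sqrt{c+4k^2}$. Then
\[
\theta=\frac{r(\xi-\delta)^2}{2\xi},\qquad J'=\frac{r(\xi+\delta)}{2\xi^2}(k-k^*),
\]
and $\theta$ is convex in $\xi>0$. On the given set $|J'|\le r\delta^2/(2\nu^2)$, so $\eta|J'|\le1$. From \eqref{eq:gd} we get $k^+=k-\eta J'\,(w-\eta J'k)$, and the last factor lies in $[w/2,3w/2]$. Hence $k^+-k^*=(1-\omega)(k-k^*)$ with
\[
\frac{\eta r}4\,\frac w\xi\le\omega\le\frac{3\eta r}4\Big(1+\frac\delta\xi\Big)\frac w\xi .
\]
Since $w\le\sqrt{\bar c}+2|a|+2\xi$, we have $\omega\le3\eta rL/4\le1$. Since $w\ge d/2$ and $\xi\le d/4+\max\{-a,0\}$, we have $\omega\ge\eta\mu$. Convexity gives $\theta^+\le(1-\eta\mu)\theta$.

For invariance, $k^+$ lies between $k$ and $k^*$, so $\xi^+\ge\nu$. The vectors $k_1\pm k_2^\top$ are multiplied by $1\mp\eta J'$. This gives the known identity $c^+=(1-\eta^2J'^2)^2c$ (see, e.g., \cite{hofmann}), so $c^+\le c$. It also gives $d^+\ge d$ when $k\le k^*$. When $k>k^*$, we have $d^+\ge4k^+\ge4k^*\ge\gamma$. \qed

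\subsection*{Auxiliary estimates}

From now on $Z$ is $\gamma$-admissible. Constants in $\lesssim$, $\asymp$, $O(\cdot)$, and those denoted $C$, depend only on $(A,B,Q,R,\Sigma)$, on $\gamma$, and on the bounds assumed in the statement at hand. They never depend on $Z$, $T$, $\eta$ or $\kappa$. Put $H_1:=K_1^\top K_1$, $H_2:=K_2K_2^\top$ and
\[
\langle E,E'\rangle_Z:=\langle E,\,E'H_1+H_2E'\rangle .
\]
Then $\|E\|_Z=\|\HH(E)Z\|_F$ and $\|\nabla\mathcal L\|_F=\|G\|_Z$. With $W:=\diag(Q,R)$, define the \emph{tail cost} of a stabilizing gain and its gradient by
\[
P_T:=\int_T^\infty h^\top Wh\,dt,\quad J_T:=\tr(P_T\Sigma),\quad G_T:=\nabla J_T .
\]
Thus $J_0=J$, $G_\infty=0$, and $J_T\asymp\|P_T\|\asymp\int_T^\infty\|h\|^2$. By variation of constants, the derivative of $h$ in a direction $E$ is
\begin{equation}\label{eq:dh}
\partial_Eh=\col{0}{EX}-h*(BEX),
\end{equation}
where $*$ is convolution on $[0,\infty)$. Also
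\begin{equation}\label{eq:dJ}
\langle G_T,E\rangle=2\int_T^\infty\tr\big(h^\top W(\partial_Eh)\Sigma\big)\,dt .
\end{equation}

\begin{lemma}\label{lem:time}
Let $K$ be stabilizing, $T\in(0,\infty]$ and $p_T(K)\le M$.
\begin{enumerate}
\item[(a)] $\|X(t)\|\lesssim1$ and $\|h(t)\|\lesssim1/t$ for $0<t\le2T$. If $T<\infty$, then for every constant matrix $V$ and all $t\ge T$,
\begin{equation}\label{eq:avg}
\|VX(t)\|\lesssim\frac1T\int_{t-T}^t\|VX(\tau)\|\,d\tau .
\end{equation}
\item[(b)] $\|G-G_T\|\lesssim1$.
\item[(c)] If $T=\infty$, then $\int_S^\infty\|h\|^2\lesssim\min\{1/S,\,1+\|K\|\}$ for all $S\ge0$.
\item[(d)] If $T=\infty$, then $\|Y\|+\|PY\|\lesssim1$.
\end{enumerate}
Items (a) and (c) also hold for complex $K$.
\end{lemma}

\begin{proof}
Since $\dot X=[A\ \ {-B}]\,h$, we have $\|X(t)\|\lesssim1+p_t$. With the semigroup property, this bounds $X$ on $[0,2T]$. The rest of (a) follows by averaging $VX(t)=VX(\tau)X(t-\tau)$ over $\tau\in[0,t/2]$ (with $V=\col IK$) or over $\tau\in[t-T,t]$.

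By \eqref{eq:dh}, $\|\partial_Eh\|\lesssim\|E\|$ on $[0,T]$. Integrating against $h$ over $[0,T]$ gives (b). For (c), use $\int_S^\infty\|h\|^2\le M\sup_{t\ge S}\|h(t)\|$ and (a). For (d), both $Y=\int_0^\infty X\Sigma X^\top$ and $h(t)Y=\int_0^\infty h(t+\tau)\Sigma X(\tau)^\top d\tau$ are bounded. Hence so is $PY=\int_0^\infty h^\top W\,hY$.
\end{proof}

\begin{lemma}\label{lem:factor}
Let $K=U|K|$ be the polar decomposition, with $U$ a partial isometry. Then $H_1=U^\top K+O(1)$ and $H_2=KU^\top+O(1)$, so
\begin{equation}\label{eq:ZZ}
ZZ^\top=\col{U^\top}{I}K\,[\,I\ \ U^\top]+\diag\big(O(1),O(1)\big),
\end{equation}
and $\sigma_j(Z)^2=2\sigma_j(K)+O(1)$ for $j\le m$. If $K$ is stabilizing, then $J\gtrsim1+\|K\|$, and for all $E$
\begin{equation}\label{eq:metric}
\tr(EY^{-1}E^\top)\lesssim\tr\big(E(I+|K|)E^\top\big)\lesssim\|E\|_Z^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $K^\top K=H_1^2-K_1^\top\CC K_1$. With $D:=I/(2\gamma)$, this gives $K^\top K\preceq(H_1+D)^2$ and $(H_1-D)^2\preceq(|K|+D)^2$. The square root is operator monotone, so $\|H_1-|K|\|\le1/\gamma$. In the same way $\|H_2-|K^\top|\|\le1/\gamma$. Since $|K|=U^\top K$, $|K^\top|=KU^\top$ and $K^\top=U^\top KU^\top$, we obtain \eqref{eq:ZZ}. Its first term is symmetric, with eigenvalues $2\sigma_j(K)$ and zeros. Weyl's inequality gives the claim on $\sigma_j(Z)$.

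From $K_1K_1^\top\succeq\CC\succeq-K_2^\top K_2$ we get $H_1\succeq\gamma I$ or $H_2\succeq\gamma I$. Hence $\|E\|_Z^2\ge\gamma\|E\|_F^2$, and the second inequality in \eqref{eq:metric} follows. By Parseval's identity,
\begin{align*}
Y&\succeq\frac{\lambda_{\min}(\Sigma)}{2\pi}\int_\R\big[(\mathrm i\omega-A_K)^*(\mathrm i\omega-A_K)\big]^{-1}d\omega\\
&\succeq\frac1C\int_\R(\omega^2I+I+K^\top K)^{-1}d\omega=\frac\pi C(I+K^\top K)^{-1/2}.
\end{align*}
This gives the first inequality in \eqref{eq:metric}, and also $J=\tr((Q+K^\top RK)Y)\gtrsim1+\|K\|$.
\end{proof}

\begin{lemma}\label{lem:pert}
Let $T\in(0,\infty]$ and $p_T(K)\le M$. For a complex matrix $\Xi$, let $K^\Xi$ be the lower left block of $(I+\Xi)ZZ^\top(I+\Xi)^\top$. There is a constant $\varepsilon_1>0$ such that $p_T(K^\Xi)\lesssim1$ whenever $\|\Xi\|\le\varepsilon_1$.

If $T=\infty$ and $\eta\|\widehat G\|$ is below a suitable constant, then $K^+$ is stabilizing and, for all $S\ge0$,
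\begin{multline}\label{eq:taylor}
J_S(K^+)=J_S(K)-\eta\langle G_S,\widehat G\rangle_Z\\
+O\big(\eta^2\|\widehat G\|^2\min\{1/S,\,1+\|K\|\}\big).
\end{multline}
\end{lemma}

\begin{proof}
By \eqref{eq:ZZ}, $K^\Xi=(I+\Delta_2)K(I+\Delta_1)+\Delta_0$ with $\Delta_0,\Delta_1,\Delta_2=O(\|\Xi\|)$. Hence
\[
(I+\Delta_1)A_{K^\Xi}(I+\Delta_1)^{-1}=A_K+\Delta\col IK=:\tilde A,
\]
with $\Delta=O(\|\Xi\|)$. The function $\tilde h:=\col IKe^{\tilde At}$ satisfies $\tilde h=h+h*(\Delta\tilde h)$. If $\|\Delta\|M\le1/2$, Young's inequality on finite intervals gives $\int_0^T\|\tilde h\|\le2M$. The response $h$ of $K^\Xi$ is $\tilde h$ multiplied on both sides by bounded matrices. This proves the first claim.

Let $T=\infty$. Then $A_{K^\Xi}$ is Hurwitz, and $\Xi\mapsto J_S(K^\Xi)$, defined with transposes and no conjugation, is holomorphic for $\|\Xi\|<\varepsilon_1$. By Lemma~\ref{lem:time}(c) it is $O(\min\{1/S,1+\|K\|\})$ there. Cauchy's estimates give the same bound for its first two derivatives on $\|\Xi\|\le\varepsilon_1/2$. Finally, $K^+=K^\Xi$ with $\Xi=-\eta\HH(\widehat G)+O(\eta^2\|\widehat G\|^2)$, and the derivative of $K^\Xi$ at $0$ in the direction $\HH(\widehat G)$ is $\widehat GH_1+H_2\widehat G$.
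\end{proof}

\subsection*{Proof of Proposition~\ref{prop:step}}

We first show that on $\KK_{\gamma,M}$
\begin{equation}\label{eq:pl}
\theta+(1+\|K\|)\|G\|^2\lesssim\|G\|_Z^2 .
\end{equation}
Using $BK=A-A_K$, $2\tr(PA_KY)=-J$ and Lemma~\ref{lem:time}(d), we find
\[
\langle G,K\rangle=J-2\tr(QY)-2\tr(AYP)=J+O(1).
\]
On the other hand, Lemma~\ref{lem:factor} gives
\[
\langle G,K\rangle=\langle K_2^\top G,K_1\rangle\le\|G\|_Z\|Z\|_F\lesssim\|G\|_Z\sqrt J .
\]
So $\|G\|_Z^2\gtrsim J$ once $J$ exceeds a constant. In that range \eqref{eq:pl} holds, because $\|G\|\lesssim1$ by Lemma~\ref{lem:time}(b) and $1+\|K\|\lesssim J$. Below that constant $\|K\|$ is bounded, and \eqref{eq:pl} follows from Lemma~\ref{lem:known} and \eqref{eq:metric}. This proves the gP\L{}I.

Next, $\langle G,\widehat G\rangle_Z\ge\frac12\|G\|_Z^2-C\varepsilon^2(1+\|K\|)$, and $1+\|K\|\lesssim1+\theta$. Inserting this and \eqref{eq:pl} into \eqref{eq:taylor} with $S=0$, we get for small $\eta$
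\[
\theta(K^+)\le\theta-\tfrac\eta4\|G\|_Z^2+C\eta\varepsilon^2(1+\theta).
\]
Apply \eqref{eq:pl} again, and take $\varepsilon_0$ small enough to absorb $C\eta\varepsilon^2\theta$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

In this subsection $B$ is invertible, so $K=B^{-1}(A-A_K)$. The first lemma bounds the effect of an arbitrary training direction on the tail cost, and shows that a large tail cost has a much larger gradient. Its constants use the peak gain only up to time $T$.

\begin{lemma}\label{lem:tail}
Let $K$ be stabilizing, $T\in(0,1]$ and $p_T(K)\le M$. Put $\rho:=1+TJ_T$ and $g:=\sqrt T\,\|G_T\|_Z$.
\begin{enumerate}
\item[(a)] $T\,|\langle G_T,E\rangle_Z|\lesssim(g+\rho)\|E\|$ for all $E$.
\item[(b)] For every $\Gamma$ there is a constant $\rho_\Gamma$ such that $\rho\ge\rho_\Gamma$ implies $g\ge\Gamma\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a matrix function $f$ on $[0,\infty)$ \emph{tame} if $f=f_1+f_2$ with $\|f_1\|_{L^1}\lesssim1$ and $\|f_2\|_{L^2}^2\lesssim\rho/T$. Splitting at time $T$ shows that $h$ is tame. By Young's inequality, tameness is preserved by convolution or correlation with a kernel of $L^1$ norm $O(1)$. For tame $f$ and any function $e$,
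\begin{equation}\label{eq:pair}
\int_0^\infty\|f\|\,\|e\|\,dt\lesssim\|e\|_{L^\infty}+\sqrt{\rho/T}\,\|e\|_{L^2}.
\end{equation}
By \eqref{eq:avg} and Cauchy--Schwarz, $\|h(t)\|\lesssim\sqrt\rho/T$ for $t\ge T$. Taking $e=h\,1_{[T,\infty)}$ and using \eqref{eq:dJ}, we see that
\begin{equation}\label{eq:tame}
\partial_{E'}h\text{ tame}\quad\Longrightarrow\quad|\langle G_T,E'\rangle|\lesssim\rho/T .
\end{equation}

\textbf{A slow projector.} The matrix $X_T:=X(T)$ is bounded. Choose $\vartheta\in[\frac14,\frac12]$ at distance at least $1/(10n)$ from the moduli of its $n$ eigenvalues. By Cramer's rule, $(z-X_T)^{-1}=O(1)$ on the circle $|z|=\vartheta$. Let $\Pi$ be the spectral projector of $X_T$ for the eigenvalues outside this circle. It is real and commutes with $A_K$, and
\begin{align*}
X_T^l(I-\Pi)&=\frac1{2\pi\mathrm i}\oint z^l(z-X_T)^{-1}dz=O(2^{-l}),\\
\Pi&=-\frac{X_T}{2\pi\mathrm i}\oint(z-X_T)^{-1}\frac{dz}z=X_T\,O(1).
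\end{align*}
Summing the first identity over the intervals $[lT,(l+1)T]$ gives
\begin{equation}\label{eq:fast}
\int_0^\infty\|A_K(I-\Pi)X(t)\|\,dt\lesssim1 .
\end{equation}
The second shows that $A_s:=A_K\Pi$ has norm $\lesssim\|h(T)\|\lesssim1/T$. Since also $A_s=\Pi A_K$, we have $A_s^\top A_s\preceq C(I+K^\top K)$. Taking square roots gives $|A_s|\preceq C(I+|K|)$, and so
\begin{equation}\label{eq:slow}
A_s^\top A_s\preceq\|A_s\|\,|A_s|\preceq(C/T)(I+|K|).
\end{equation}

\textbf{Proof of (a).} Let $\|E\|=1$ and $\Lambda:=U^\top E$. By Lemma~\ref{lem:factor}, $EH_1+H_2E=EU^\top K+K\Lambda+O(1)$. Substituting $K=B^{-1}(A-A_K)$, we can write this as
\[
B^{-1}(\Lambda A_K-A_K\Lambda)+\Lambda_1A_K(I-\Pi)+\Lambda_1A_s+\Lambda_0
\]
with $\Lambda_0,\Lambda_1=O(1)$. We pair each term with $G_T$.

The first term changes $A_K$ by an infinitesimal similarity. Its effect on $X$ is $X\Lambda-\Lambda X$, and its effect on $A_KX$ is $A_KX\Lambda-\Lambda A_KX$. Since $KX=B^{-1}(AX-A_KX)$, its effect on $h$ is pointwise $O(\|h\|)$. By \eqref{eq:dJ} it contributes $O(J_T)=O(\rho/T)$.

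For the second term, the derivative of $h$ is tame by \eqref{eq:dh} and \eqref{eq:fast}. By \eqref{eq:tame} it contributes $O(\rho/T)$.

The third contributes $O(\|G_TA_s^\top\|_F)=O(g/T)$, by \eqref{eq:slow} and \eqref{eq:metric}. The fourth contributes $O(\|G_T\|_Z)=O(g/T)$, since $T\le1$.

\textbf{Proof of (b).} Test the gradient against $E:=-B^\top P_T$, for which $\|E\|\lesssim\rho/T$. Put $y^2:=T\tr(EYE^\top)$. By Cauchy--Schwarz and \eqref{eq:metric}, $T\langle G_T,E\rangle\lesssim gy$. The gradient formula gives
\[
\langle G,E\rangle=\frac{2y^2}T+2\int_0^\infty\tr\big(f\,\Sigma\,(EX)^\top\big)\,dt,
\]
where the function
\[
f(t):=RKX(t)-B^\top\int_0^Th(\tau)^\top Wh(\tau+t)\,d\tau
\]
is tame. We have $\|EX\|_{L^2}\lesssim y/\sqrt T$, and Lemma~\ref{lem:time}(a) then gives $\|EX\|_{L^\infty}\lesssim(\rho+y)/T$. By \eqref{eq:pair} and Lemma~\ref{lem:time}(b),
\[
Cgy\ge T\langle G_T,E\rangle\ge2y^2-C(\rho+y\sqrt\rho).
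\]
It therefore suffices to show that $y/\rho\to\infty$ uniformly as $\rho\to\infty$.

Let $\rho\ge2$, so that $T\|P_T\|\asymp\rho$, and put $\hat P:=P_T/\|P_T\|$. Since $B$ is invertible, \eqref{eq:avg} gives
\[
\frac{y^2}{\rho^2}\gtrsim\frac1T\int_0^\infty\|\hat PX(t)\|^2dt\gtrsim\sum_{l\ge1}\|\hat PX_T^l\|^2 .
\]
Moreover $P_T-X_T^\top P_TX_T=\int_T^{2T}h^\top Wh=O(1/T)$, so $\hat P-X_T^\top\hat PX_T=O(1/\rho)$.

Suppose that $y/\rho$ stays bounded along a sequence of pairs $(Z,T)$ with $\rho\to\infty$. Along a subsequence, the bounded matrices $(\hat P,X_T)$ converge to some $(P_\circ,X_\circ)$. Then $\|P_\circ\|=1$ and $X_\circ^\top P_\circ X_\circ=P_\circ$, and Fatou's lemma gives $\sum_l\|P_\circ X_\circ^l\|^2<\infty$. With $\dagger$ the pseudoinverse,
\[
P_\circ=(P_\circ X_\circ^l)^\top P_\circ^\dagger(P_\circ X_\circ^l)\to0\qquad(l\to\infty),
\]
which is a contradiction.
\end{proof}

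For $1\le j\le n$, define the time scales and barrier functions
\[
T_j:=\frac1{1+\sigma_j(Z)^2},\qquad\varphi_j(Z):=T_j\,J_{T_j}(K),
\]
and put $T_{n+1}:=\infty$. By Lemma~\ref{lem:factor}, $1/T_j\asymp1+\sigma_j(K)$ for $j\le n$. In particular $T_1(1+\|K\|)\lesssim1$, so $p_{T_1}(K)\le M_1$ for a constant $M_1$ that depends only on the data and $\gamma$.

\begin{lemma}\label{lem:scale}
Let $K$ be stabilizing and $j\le n$. If $p_{T_j}(K)\le M$ and $\varphi_j\le b$, then $p_{T_{j+1}}(K)$ is bounded by a constant depending on $M$ and $b$.
\end{lemma}

\begin{proof}
Let $V_j$ be the orthogonal projector onto the first $j$ right singular vectors of $K$. Then $\|V_jX(t)\|\lesssim T_j\|h(t)\|$, and
\[
\|I-V_j\|+\|A_K(I-V_j)\|\lesssim1/T_{j+1}.
\]
For $j=n$ both sides vanish.

For any $\Gamma>0$ there is $t_0\in[T_j,(1+\Gamma)T_j]$ with $\|h(t_0)\|^2\lesssim J_{T_j}/(\Gamma T_j)\le b/(\Gamma T_j^2)$. Fix a constant $\Gamma$ so large that this forces $\|V_jX(t_0)\|\le\frac12$. By Cauchy--Schwarz, $p_{t_0}\le M+C\sqrt{\Gamma b}$, so $\|X(t_0)\|\lesssim1$.

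Since $A_K$ commutes with $X(t)$,
\[
\|h(t)(I-V_j)\|\lesssim\|X(t)\|/T_{j+1}\lesssim(1+p_t)/T_{j+1}.
\]
Inserting $V_j+(I-V_j)$ into $h(t+t_0)=h(t)X(t_0)$ gives
\[
\|h(t+t_0)\|\le\tfrac12\|h(t)\|+C(1+p_t)/T_{j+1}.
\]
Integrating, and using $p_t\le p_{t+t_0}$, we obtain
\[
p_t\le2p_{t_0}+\frac{2C}{T_{j+1}}\int_0^t(1+p_\tau)\,d\tau .
\]
Gr\"onwall's inequality bounds $p_t$ for $t\le T_{j+1}$.
\end{proof}

\textbf{The invariant set.} We choose constants in the order $M_1,b_1,M_2,\dots,b_n,M_{n+1}$. Given $M_j$, the number $b_j$ is taken large enough for two purposes. First, $\varphi_j\le b_j$ on $\KK_{\gamma,M}$, which is possible by Lemma~\ref{lem:time}(c). Second, $b_j$ exceeds a threshold, specified below, that depends only on $M_j$. Lemma~\ref{lem:scale} applied to $(M_j,b_j)$ then gives $M_{j+1}$. Set $M':=M_{n+1}$ and
\[
\mathcal S:=\{Z\in\KK\ \text{$\gamma$-admissible}:\ \varphi_j(Z)\le b_j\text{ for all }j\le n\}.
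\]
By induction on $j$, $p_{T_j}\le M_j$ on $\mathcal S$. Hence $\KK_{\gamma,M}\subset\mathcal S\subset\KK_{\gamma,M'}$. It remains to show that $\mathcal S$ is invariant for small $\eta$ and $\varepsilon\le1$. Both claims of the theorem then follow, the second by iterating Proposition~\ref{prop:step} on $\KK_{\gamma,M'}$.

\textbf{One step.} Let $Z\in\mathcal S$. For small $\eta$ the gain $K^+$ is stabilizing by Lemma~\ref{lem:pert}, and $Z^+$ is $\gamma$-admissible because $\CC$ is conserved. Fix $j$, write $T:=T_j$ and $T^+:=T_j(Z^+)$, and let $\rho=1+\varphi_j(Z)$ and $g$ be as in Lemma~\ref{lem:tail}.

We now distinguish two kinds of constants. Those written $C_j$ depend only on the data, $\gamma$ and $M_j$. Those written $C'$ may depend on all the constants chosen above.

By Lemma~\ref{lem:time}(b), the matrix $E:=\widehat G-G_T$ satisfies $\|E\|\le C_j$, while $\|\widehat G\|+\|G_T\|\le C'$. Lemma~\ref{lem:tail}(a) in the direction $G_T$ gives $g^2\le C'(g+\rho)$, so $g\le C'$. By \eqref{eq:taylor} with $S=T$ and Lemma~\ref{lem:tail}(a),
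\begin{equation}\label{eq:one}
TJ_T(K^+)\le\varphi_j(Z)-\eta g^2+C_j\eta(g+\rho)+C'\eta^2 .
\end{equation}

Next we bound the change of the time scale. We have
\[
Z^+=\big(I-\eta\HH(E)+\Xi'\big)Z-\eta\HH(G_T)Z,\qquad\|\Xi'\|\le C'\eta^2 .
\]
The multiplicative and additive perturbation bounds for singular values give
\[
|\sigma_j(Z^+)-\sigma_j(Z)|\le(C_j\eta+C'\eta^2)\,\sigma_j(Z)+\eta g/\sqrt T .
\]
Since $\sigma_j(Z)\le T^{-1/2}$ and $\sigma\mapsto\sqrt{1+\sigma^2}$ is $1$-Lipschitz,
\begin{equation}\label{eq:two}
\chi:=|T^+/T-1|\le C_j\eta(1+g)+C'\eta^2 .
\end{equation}
For small $\eta$ we have $\chi\le\frac12$, and $p_T(K^+)\le C_j$ by the first part of Lemma~\ref{lem:pert}. By Lemma~\ref{lem:time}(a), the response of $K^+$ has norm at most $C_j/T$ on $[T/2,2T]$. Thus $T\,|J_{T^+}(K^+)-J_T(K^+)|\le C_j\chi$, and
\[
\varphi_j(Z^+)\le(1+\chi)\big(TJ_T(K^+)+C_j\chi\big).
\]
Inserting \eqref{eq:one} and \eqref{eq:two},
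\begin{equation}\label{eq:barrier}
\varphi_j(Z^+)\le\varphi_j(Z)-\eta\big[g^2-C_j\rho(1+g)\big]+C'\eta^2 .
\end{equation}

The threshold for $b_j$ is $2\rho_\Gamma$, where $\rho_\Gamma$ comes from Lemma~\ref{lem:tail}(b) with the bound $M_j$ and $\Gamma:=2C_j+1$, for the constant $C_j$ in \eqref{eq:barrier}. It depends only on $M_j$, as required.

If $\varphi_j(Z)\ge b_j/2$, then $g\ge\Gamma\rho\ge1$, so the bracket in \eqref{eq:barrier} is at least $g(g-2C_j\rho)\ge1$. Hence $\varphi_j(Z^+)\le\varphi_j(Z)$ for $\eta\le1/C'$. If $\varphi_j(Z)<b_j/2$, then $\varphi_j(Z^+)\le b_j/2+C'\eta\le b_j$ for small $\eta$. All restrictions on $\eta$ are uniform over $\mathcal S$ and $j$, so $\mathcal S$ is invariant. \qed

\subsection*{The high-gain limit}

For $\bar K$ with $-\bar KB$ Hurwitz, define $P_f$ and $Y_f$ by
\begin{align*}
(\bar KB)^\top P_f+P_f\bar KB&=R,\\
\bar KB\,Y_f+Y_f(\bar KB)^\top&=\bar K\Sigma\bar K^\top .
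\end{align*}
Put $\bar J(\bar K):=\tr(P_f\bar K\Sigma\bar K^\top)>0$. Its gradient is
\[
\bar G=2P_f(\bar K\Sigma-Y_fB^\top).
\]
The next lemma is a singular perturbation estimate of a standard kind \cite{kokotovic}. We prove the form that we need.

\begin{lemma}\label{lem:high}
We have $K^*\in\DD$. As $s\to\infty$, uniformly on compact subsets of $\DD$,
\[
p(s\bar K)\lesssim1,\quad J(s\bar K)=s\bar J+O(1),\quad\nabla J(s\bar K)=\bar G+O(1/s).
\]
If $\bar KB$ is invertible and $A_0(F)$ has an eigenvalue with positive real part, then $sK'$ is not stabilizing for all $K'$ near $\bar K$ and all large $s$.
\end{lemma}

\begin{proof}
Let $x_a$ be the first $n-m$ state coordinates and $w:=\bar Kx$. The closed loop under $s\bar K$ is
\[
\dot x_a=A_0(F)x_a+A_{12}K_b^{-1}w,\qquad\dot w=-s\bar KBw+\bar KAx .
\]
Let $\bar K\in\DD$ and $\|x(0)\|=1$. The $L^1$ norms on any finite interval satisfy $\|x_a\|_1\lesssim1+\|w\|_1$ and $s\|w\|_1\lesssim1+\|x_a\|_1+\|w\|_1$. For large $s$ this gives $p(s\bar K)\lesssim1$, so $x$ is bounded in $L^1$ and $L^\infty$. Then $sw$ differs from $se^{-s\bar KBt}\bar Kx(0)$ by a function bounded in $L^1$ and $L^\infty$, which gives $J(s\bar K)=s\bar J+O(1)$. These estimates hold on a complex neighborhood of $\bar K$, so Cauchy's estimates give the claim on the gradient.

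In the same coordinates, $s^{-m}\det(z-A_{s\bar K})$ converges to $\det(\bar KB)\det(z-A_0(F))$, locally uniformly in $(z,\bar K)$. Rouch\'e's theorem gives the last claim.

Finally, let $P^*$ solve the Riccati equation. The matrix $K^*B=R^{-1}B^\top P^*B$ has positive eigenvalues. The matrix $A_0(F)$ of $K^*$ governs the motions of the plant confined to $\ker B^\top P^*$. Along them $\frac d{dt}x^\top P^*x=-x^\top Qx$, so it is Hurwitz.
\end{proof}

Let $K=s\bar K$, with $\bar K$ in a compact subset of $\DD$. By \eqref{eq:ZZ} and Lemma~\ref{lem:high}, the Cayley form of the step gives
\begin{equation}\label{eq:limit}
\begin{aligned}
K^+/s&=\Phi_\eta(\bar K)+O(\eta/s),\\
\Phi_\eta(\bar K)&=\bar K-\eta\big(\bar G|\bar K|+|\bar K^\top|\bar G\big)+O(\eta^2).
\end{aligned}
\end{equation}
Here $\Phi_\eta(\bar K)$ is the lower left block of $\Omega\left[\begin{smallmatrix}|\bar K|&\bar K^\top\\\bar K&|\bar K^\top|\end{smallmatrix}\right]\Omega^\top$, where $\Omega:=(I+\frac\eta2\HH(\bar G))^{-1}(I-\frac\eta2\HH(\bar G))$. The map $\Phi_\eta$ does not depend on $A$. For small $\eta$ it is analytic in $(\eta,\bar K)$ near any $\bar K$ with $-\bar KB$ Hurwitz, since such matrices have rank $m$.

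\subsection*{Proof of Corollary~\ref{cor:count}}

By Lemma~\ref{lem:high}, $p(sK^*)\le M$ for some $M$ and all large $s$. The first claim then follows from Theorem~\ref{thm:main}. The same lemma gives $\theta_0\asymp s$, and a constant $\zeta>0$ such that $\|\nabla J\|\lesssim1$ and $\theta>\theta_0/2$ on the ball of radius $\zeta s$ around $sK^*$. The standard iteration moves by $O(\bar\eta)$ per step in this ball, so it needs $\gtrsim s/\bar\eta$ steps to leave it. \qed

\subsection*{Proof of Theorem~\ref{thm:converse}}

\textbf{Choice of $\Sigma$.} By the Hautus test, $(A_{11},A_{12})$ is controllable. Choose $F_\circ$ such that $A_0(F_\circ)$ has a simple eigenvalue $0$ and all others in the open left half plane. This eigenvalue extends to a real analytic function $\lambda(F)$ near $F_\circ$. Its left eigenvector $\ell$ satisfies $\ell^\top A_{12}\ne0$ by controllability, so $d\lambda\ne0$ at $F_\circ$. Put $\bar K_\circ:=B_b^{-1}[F_\circ\ \ I]$, so that $\bar K_\circ B=I$.

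Consider the limit flow $\dot{\bar K}=-\bar G|\bar K|-|\bar K^\top|\bar G$, and let $N:=\col I{-F}$. Differentiating $\bar KN=0$ and using $|\bar K|N=0$ gives
\begin{equation}\label{eq:Fdot}
\dot F=-2K_b^{-1}|\bar K^\top|\,P_f\big(\bar K\Sigma N-Y_fB^\top N\big).
\end{equation}
At $\bar K_\circ$, we prescribe $\Sigma$ in the basis given by the columns of $[\bar K^\top\ N]$. Take $\bar K\Sigma\bar K^\top=I$, which fixes $Y_f$. The block $\bar K\Sigma N$ is then arbitrary, provided $N^\top\Sigma N$ is large enough to make $\Sigma\succ0$. So $\dot F$ can be given any value, and we choose one with $\dot\lambda>0$.

\textbf{Crossing.} Take a small open ball $\mathcal U$ around $\bar K_\circ$ on whose closure $\dot\lambda>0$, $-\bar KB$ is Hurwitz, and the other eigenvalues of $A_0(F)$ are stable. Then $\DD\cap\mathcal U=\{\lambda<0\}$. Take a small closed ball $\mathcal B\subset\DD\cap\mathcal U$ around an earlier point of the trajectory through $\bar K_\circ$, so that the flow carries $\mathcal B$ within $\mathcal U$ into $\{\lambda>0\}$. Lemma~\ref{lem:high} gives $M$ with $p(s\bar K)\le M$ for $\bar K\in\mathcal B$ and large $s$.

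By \eqref{eq:limit}, $\Phi_\eta$ is a consistent one-step method for this flow. So there is $\eta_1>0$ such that, for $\eta\le\eta_1$, every $\Phi_\eta$-orbit from $\mathcal B$ reaches $\{\lambda>0\}$ without leaving $\mathcal U$, and $\Phi_\eta$ is a local diffeomorphism on $\mathcal U$.

Fix such an $\eta$. The hypersurface $\{\lambda=0\}$ and its iterated preimages in $\mathcal U$ are null sets. Hence some $\bar K\in\mathcal B$ has an orbit that stays in $\DD$ until a step $i$ at which $\lambda>0$. Start \eqref{eq:step} at a $\gamma$-admissible factorization of $s\bar K$, which exists by Remark~\ref{rem:size}. By \eqref{eq:limit} and induction, the gain after $l\le i$ steps, divided by $s$, tends to $\Phi_\eta^l(\bar K)$ as $s\to\infty$. By Lemma~\ref{lem:high}, the gain after $i$ steps is not stabilizing for large $s$.

The equivalence follows by combining this with Theorem~\ref{thm:main}. \qed

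\subsection*{Proof of Proposition~\ref{prop:single}}

The sublevel sets of $\psi$ are compact and $\DD$ is open. By Sard's theorem there is a regular value $\bar\psi>\psi(\bar v)$ such that $v^\top\in\DD$ for all $v\in\mathcal V:=\{\psi\le\bar\psi\}$.

Write $K=sv^\top$ with $v\in\mathcal V$. For $m=1$ we have $\bar J(sv^\top)=s\psi(v)$, so the component of $\bar G^\top$ orthogonal to $v$ is the spherical gradient $\nabla\psi(v)$. By \eqref{eq:limit}, $s^+=s(1+O(\eta))$ and $v^+=v-\eta\nabla\psi(v)+O(\eta^2+\eta/s)$. Therefore
\[
\psi(v^+)=\psi(v)-\eta\|\nabla\psi(v)\|^2+O(\eta^2+\eta/s).
\]
Near the level $\bar\psi$ the gradient is bounded away from zero, and elsewhere $\psi$ changes by $O(\eta)$. So $v^+\in\mathcal V$ and $s^+\ge s/2$ whenever $s\ge s_0$, for $s_0$ large and $\eta$ small. Enlarge $s_0$ so that $p$ is bounded on $\mathcal A:=\{sv^\top:v\in\mathcal V,\ s\ge s_0/2\}$, using Lemma~\ref{lem:high}.

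Let $J_{\max}$ be the maximum of $J$ on the compact set $\mathcal A\cap\{s\le s_0\}$, and let $M'$ bound $p$ on $\mathcal A\cup\{J\le J_{\max}\}$. For small $\eta$ this union is invariant. A point of $\mathcal A$ with $s\ge s_0$ stays in $\mathcal A$. Every other point has $J\le J_{\max}$, and its cost does not increase, by Proposition~\ref{prop:step} on $\KK_{\gamma,M'}$. That proposition thus applies at every step, which proves UECS.

For $\Sigma=I+\omega(I-\bar v\bar v^\top)$, the value $\psi(\bar v)$ does not depend on $\omega$, while
\[
\psi(v)\ge\frac{R\,\omega\,\big(1-(v^\top\bar v)^2\big)}{2\|B\|}.
\]
Vectors near $-\bar v$ have $v^\top B<0$ and are excluded. Hence $\{\psi\le\psi(\bar v)\}$ shrinks to $\{\bar v\}$ as $\omega\to\infty$, and the hypothesis holds for large $\omega$. \qed

\end{document}
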